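\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}

\title{On the Limits of the Hybrid Minimum Principle:\\
Stable Multiplicity of Optimal Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necessary condition cannot leave fewer candidates than there are optimal trajectories. This number is studied for time-invariant hybrid problems with a fixed horizon, a specified switching sequence, and switching manifolds of positive dimension. Count how often each word of events occurs between consecutive locations of state dimension one, and let $N$ be the product of the factorials of these counts. For every such sequence there is an open set of problems with at least $N$ globally optimal trajectories, and with $L$ switchings $N$ can equal $L!$. The bound is exact for analytic control-affine problems with unconstrained inputs, controllable linearizations, and running costs uniformly convex in the input: generic jump maps, switching and terminal costs, initial states and horizons give at most $N$ optimal trajectories. A second example has a switching point at which the dimension rises from one to two. For long sequences, and after any small perturbation, its value function is nondifferentiable along every optimal trajectory during at least nearly half of the horizon.
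\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} classical Minimum Principle \cite{Pontryagin} is accompanied by two facts that hold for typical data. For control-affine problems with a free terminal state, a uniformly convex running cost and the usual growth conditions, almost every initial state has a single optimal trajectory, and along it the adjoint process is the gradient of the value function. Bressan and Nguyen \cite{BN} and Bressan, Mazzola and Nguyen \cite{BMN} study the exceptional initial states for generic terminal costs.

Pakniyat and Caines \cite{PC} present a Hybrid Minimum Principle (HMP) for systems whose state dimension may change at the switchings. Both of their examples contain scalar locations, and for the second, a vehicle with a transmission, they report that the HMP singles out the optimum. They also recall from \cite{PCDP} that the adjoint equals the gradient of the value function almost everywhere along optimal trajectories. Our aim is to find out how far these two conclusions can be added to the HMP for generic data. Each of them fails on an open set of problems. For uniqueness we determine the exact extent of the failure, under the assumptions B1 and B2 of Section~\ref{sec:HOCP}.

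The source of the failure is elementary. Arcs that cross the same point of a line can be cut there and reconnected. Hence excursions between scalar locations can be permuted, and no time-invariant perturbation breaks this symmetry. A fixed horizon can also force the excursions to differ from one another, much as it produces the mixtures of gaits found by Long and Srinivasan \cite{LS}. The harder part is to prove that, under B1 and B2, no other multiplicity survives perturbation.

The standard route to generic uniqueness is to perturb the cost, as in Ma\~n\'e \cite{Mane} and in the finiteness theorem of Bernard and Contreras \cite{BC}. Here that argument shows that all optimal trajectories use the same switching states. It does not determine their order, because a perturbation acts on all occurrences of an event at once. We therefore examine the coincidences that persist under every perturbation, a point of view familiar from rigid synchrony in networks \cite{GST}. The tools are Fort's theorem \cite{Fort}, the contact set argument of Jensen's lemma \cite[Lemma~A.3]{CIL}, and Sard's theorem. In hybrid control, the closest work known to us is that of Clark, Oprea and Shaw \cite{COS}, who show that rank-deficient jumps make the continuation of the adjoint nonunique. Their question concerns the jump condition, and not the number of global optima.

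Sections~\ref{sec:HS} and~\ref{sec:HOCP} fix the systems and the problems. Section~\ref{sec:main} states and proves the matching bounds on the number of optimal trajectories. Section~\ref{sec:example} gives the example concerning the value function. It also has exponentially many optimal trajectories, under perturbations whose size does not depend on the number of switchings.

\section{Hybrid Systems}
\label{sec:HS}

We use the framework of \cite{PC} for a specified sequence of switchings. Input sets are allowed to be unbounded.

\begin{definition}
A \emph{switching pattern} is a sequence
\[
q_0\xrightarrow{\sigma_1}q_1\xrightarrow{\sigma_2}\cdots\xrightarrow{\sigma_L}q_L
\]
of locations and events, which may be repeated. An event determines the location it leaves and the one it enters. Each location $q$ has a dimension $n_q\ge1$, and is \emph{scalar} if $n_q=1$. Each event is either controlled or autonomous. An autonomous event $\sigma$ leaving $q$ has a dimension $d_\sigma\in\{0,\dots,n_q-1\}$.
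\end{definition}

\begin{definition}
A \emph{hybrid system} with this pattern consists of input sets $U_q\subset\R^{m_q}$, vector fields $f_q(x,u)$ on $\R^{n_q}$, a jump map $\xi_\sigma:\R^{n_q}\to\R^{n_{q'}}$ for each event $\sigma$ from $q$ to $q'$, and a switching manifold $M_\sigma\subset\R^{n_q}$ for each autonomous one. These manifolds are smooth, embedded, closed as subsets, without boundary, of dimension $d_\sigma$, and not necessarily connected. Those of one location $q$ are disjoint, and their union is denoted by $G_q$. Nothing depends on time.
\end{definition}

The end of the horizon is treated as one more controlled event $\sigma_{L+1}=*$, which has no jump map. For a controlled event leaving $q$ we put $M_\sigma=\R^{n_q}$; this set is not part of $G_q$.

\begin{definition}
\label{def:adm}
An \emph{admissible arc} of index $j$ is a solution of $\dot x=f_{q_j}(x,u)$ on $[0,\tau_j]$, with $\tau_j>0$ and a bounded measurable input in $U_{q_j}$, from a point $y_j$ to a point $z_{j+1}\in M_{\sigma_{j+1}}$. If $\sigma_{j+1}$ is controlled, the arc misses $G_{q_j}$. If $\sigma_{j+1}$ is autonomous, the arc meets $G_{q_j}$ only at time $\tau_j$, where the input has a left limit and the velocity is not tangent to $M_{\sigma_{j+1}}$.

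An \emph{admissible trajectory} with initial state $x_0$ and horizon $T$ consists of admissible arcs of indices $0,\dots,L$ with
\[
y_0=x_0,\qquad y_j=\xi_{\sigma_j}(z_j)\ \ (1\le j\le L),\qquad \sum_j\tau_j=T .
\]
Inputs that agree almost everywhere are identified.
\end{definition}

An arc that is uniformly close to an admissible arc in state and velocity, after rescaling time, and that ends on $M_{\sigma_{j+1}}$, again meets the avoidance and transversality requirements. Indeed, near an autonomous switching some defining function of the manifold is strictly monotone along all such arcs.

\section{Hybrid Optimal Control Problems}
\label{sec:HOCP}

Given running costs $l_q$, switching costs $c_\sigma$ and a terminal cost $g=c_*$, the problem is to minimize
\[
J=\sum_{j=0}^{L}\int_0^{\tau_j}l_{q_j}(x,u)\,dt+\sum_{j=1}^{L+1}c_{\sigma_j}(z_j)
\]
over admissible trajectories. Optimal always means globally optimal.

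We call $P=(x_0,T,\xi,c,g)$ the \emph{boundary data}. For $1\le r\le\infty$, let $\PP^r$ be the space of boundary data with $\xi,c,g$ of class $C^r$, under uniform convergence of the derivatives of orders $0$ to $r$. It is a Baire space. We write $v(P)$ for the infimum of $J$ and $O(P)$ for the set of optimal trajectories.

\smallskip
\noindent\textbf{B1:} Every autonomous event has $d_\sigma\ge1$. In particular, $G_q$ is empty for scalar $q$.

\smallskip
\noindent\textbf{B2:} In every location, $U_q=\R^{m_q}$ and $f_q=a_q(x)+B_q(x)u$. The functions $a_q,B_q,l_q$ are real analytic, and $\partial_u^2l_q$ is uniformly positive definite. The linearization along any trajectory with bounded input is controllable on every time interval.

\smallskip
B2 covers controllable linear systems with quadratic costs that are positive definite in $u$. Its controllability condition also holds whenever $B_q(x)$ has rank $n_q$ everywhere.

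\begin{definition}
Let $i_1<\dots<i_p$ be the indices $i$ for which $q_i$ is scalar. For $1\le k<p$, the $k$th \emph{excursion} has the word $(\sigma_{i_k+1},\dots,\sigma_{i_{k+1}})$. If $k_w$ excursions have the word $w$, set
\[
N=\prod_w k_w!\,,
\]
with $N=1$ when there are no excursions.
\end{definition}

One scalar location with one controlled jump gives $N=L!$. In the automaton of the vehicle in \cite[Sec.~VII]{PC}, the fixed gears are scalar and the shifting phases are planar. The pattern of $k$ alternating upshifts and downshifts through one shifting location has $N=(k!)^2$. This number belongs to the pattern, and we make no claim about the vehicle's particular data.

\section{The Number of Optimal Trajectories}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix a switching pattern satisfying B1.

(i) There are a problem with this pattern, with smooth boundary data and
\[
f_q=e_1+u,\qquad l_q=\tfrac12|u|^2,\qquad U_q=\R^{n_q},
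\]
and a number $\delta>0$, such that at least $N$ optimal trajectories exist after every perturbation of size at most $\delta$. Here $a_q,B_q,l_q$ may be perturbed in the uniform $C^2$ norm, the boundary data in $\PP^1$, and the switching manifolds by diffeomorphisms $C^1$-close to the identity. The same is true when $U_q$ is the closed unit ball.

(ii) For any switching manifolds, any vector fields and running costs satisfying B2, and any $1\le r\le\infty$, there is a residual subset of $\PP^r$ on which at most $N$ optimal trajectories exist.
\end{theorem}

\noindent\emph{Proof.}
Part A proves (i). For (ii), part B collects the necessary conditions, and part C describes the extremals that join points in general position. Part D selects the residual set. Part E moves the switching states of optimal trajectories into general position, and part F does the counting.

\subsection{An open set with $N$ optimal trajectories}

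For $0\le j\le L$ choose $\bar y_j\in\R^{n_{q_j}}$ and $\bar z_{j+1}=\bar y_j+\bar\tau_je_1$, with $\bar\tau_j>0$, as follows. In a nonscalar location, the segments $[\bar y_j,\bar z_{j+1}]$ lie on pairwise different lines. In a scalar location, $\bar y_j<0<\bar z_{j+1}$ and the points $\bar z_{j+1}$ are distinct. By moving the latter slightly, we make the numbers
\[
D_k=\bar z_{i_k+1}+\sum_{i_k<j<i_{k+1}}\bar\tau_j-\bar y_{i_{k+1}},\qquad 1\le k<p,
\]
linearly independent over the rationals.

Put $x_0=\bar y_0$ and $T=\sum_j\bar\tau_j$. Take smooth compactly supported jump maps with $\xi_{\sigma_j}(\bar z_j)=\bar y_j$. For each event $\sigma$, including $*$, take a smooth $c_\sigma\ge0$ that equals $1$ outside a compact set and vanishes exactly at the points $\bar z_j$ with $\sigma_j=\sigma$. If $\sigma$ is autonomous, let $M_\sigma$ consist of one $d_\sigma$-sphere through each of these points, centred at $\bar z_j+\rho e_1$. For small $\rho$ the spheres are disjoint and all the segments are admissible arcs.

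Call a trajectory \emph{weak} if it satisfies Definition~\ref{def:adm} with three relaxations: inputs lie in $L^2$, durations may vanish, and the only condition involving the manifolds is $z_j\in M_{\sigma_j}$.

A weak trajectory of cost zero has $u=0$ and $z_j=\bar z_{\pi(j)}$, where $\sigma_{\pi(j)}=\sigma_j$. Put $\pi(0)=0$ and note that $\pi(L+1)=L+1$. If $q_j$ is not scalar, the choice of lines forces $\pi(j+1)=\pi(j)+1$. Thus $\pi(j)=j$ for $j\le i_1$ and for $j>i_p$ (for all $j$ if $p=0$), and the $k$th excursion is a copy of a chosen excursion $\pi'(k)$ with the same word. Measuring time between the passages of the scalar arcs through $0$ gives
\[
\sum_kD_{\pi'(k)}=\sum_kD_k ,
\]
so $\pi'$ is a permutation. Conversely, every word-preserving permutation gives an admissible trajectory of cost zero. There are therefore exactly $N$ weak trajectories of cost zero, and all are admissible.

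Now perturb the problem by at most $\delta$. A weak minimizer exists by the direct method: the inputs are bounded in $L^2$, the dynamics are affine in $u$, and the running costs are convex in $u$. Steering along slightly displaced segments shows that its cost tends to zero with $\delta$. By compactness, as $\delta\to0$ every weak minimizer approaches the set of $N$ trajectories just found, and its input tends to zero in $L^2$.

Each of its arcs minimizes, with fixed ends, an autonomous $C^2$ Lagrangian that is convex and superlinear in the velocity. Such minimizers are Lipschitz \cite{CV}, so the Minimum Principle applies. It gives
\[
B_q^T\lambda=-u+O(\delta),\qquad |\dot\lambda|\le C\delta(1+|u|^2).
\]
Both the oscillation and the $L^2$ norm of $\lambda$ tend to zero, and the durations stay away from zero. Hence $u\to0$ uniformly. For small $\delta$ every weak minimizer is therefore admissible and has $|u|<1$, so it is optimal for either choice of $U_q$.

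Each scalar arc of such a trajectory crosses $0$ exactly once. Cut the trajectory at these crossings and permute pieces with equal words. By time invariance, the result is admissible and has the same cost. The $N$ trajectories obtained are distinct, since their switching states are close to $N$ distinct sequences. This proves (i).

\subsection{Extremal arcs}

Assume B2 from now on, and omit $q$ when it is fixed. The function
\[
\HH(x,\lambda)=\min_u\{\lambda^Tf(x,u)+l(x,u)\}
\]
is analytic, the minimizing input is unique, and $\HH_{\lambda\lambda}=-B\,l_{uu}^{-1}B^T$. An \emph{extremal} is a solution of $\dot x=\HH_\lambda$, $\dot\lambda=-\HH_x$. Its \emph{energy} is the constant value of $\HH$. A \emph{Jacobi field} $(\hat x,\hat\lambda)$ is a solution of the linearized equations. We shall use the implication
\begin{equation}
\label{eq:J0}
\hat x=0\text{ on an interval}\quad\Longrightarrow\quad(\hat x,\hat\lambda)\equiv0 .
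\end{equation}
Indeed, on that interval $B^T\hat\lambda=0$, so the input variation vanishes and $d\hat\lambda/dt=-f_x^T\hat\lambda$. Controllability gives $\hat\lambda=0$.

Admissible arcs can be deformed. Rescale the time of such an arc to $[0,1]$. By controllability there are smooth functions $\varphi_1,\dots,\varphi_n$ such that adding $\sum\alpha_k\varphi_k$ to the input moves the end point with invertible derivative at $\alpha=0$. The implicit function theorem gives an arc from $y$ to $z$ of duration $\tau$ for all $(y,z,\tau)$ near the original values. Its cost $S(y,z,\tau)$ is smooth, and it is admissible if $z$ is on the required manifold. For extremal arcs near a given one, the size of the neighbourhood and the $C^2$ bounds on $S$ are uniform. At an extremal arc of energy $E$, integration by parts gives
\begin{equation}
\label{eq:dS}
dS=\lambda(0)^Tdy-\lambda(\tau)^Tdz+E\,d\tau .
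\end{equation}

The next lemma consists of the HMP of \cite{PC} and Jacobi's condition (see \cite{AS}), in the form we need. The adjoint at the start of arc $j$ is denoted by $\lambda_j^+$, and the one at its end by $\lambda_{j+1}^-$.

\begin{lemma}
\label{lem:HMP}
Let $P\in\PP^1$. The arcs of an optimal trajectory are extremals with unique adjoints and a common energy, and at each $z_j$
\begin{equation}
\label{eq:jump}
\lambda_j^--\nabla\xi_{\sigma_j}^T\lambda_j^+-\nabla c_{\sigma_j}\ \perp\ T_{z_j}M_{\sigma_j},
\end{equation}
the middle term being absent for $j=L+1$. On arc $j$, no nonzero Jacobi field has $\hat x(s)=\hat x(s')=0$ with $0<s<s'\le\tau_j$.
\end{lemma}

\begin{proof}
On $[0,t]$ with $t<\tau_j$, the arc is a minimizer with fixed ends in the open complement of $G_{q_j}$. The Minimum Principle applies, and controllability makes the adjoint normal and unique. The adjoint extends to $[0,\tau_j]$ because it solves a linear equation with bounded coefficients. Deforming the arcs so as to transfer time between two of them, or to move $z_j$ in $M_{\sigma_j}$, gives the common energy and \eqref{eq:jump} by \eqref{eq:dS}.

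The end point map of an arc is a submersion. Hence the second variation is nonnegative on piecewise continuous input variations that preserve the ends to first order. A Jacobi field as in the statement, restricted to $[s,s']$ and extended by zero, gives such a variation with second variation $-[\hat\lambda^T\hat x]_s^{s'}=0$. This variation is a minimizer, so by the multiplier rule it comes from a Jacobi field on all of $[0,\tau_j]$. That field has $\hat x=0$ on $[0,s]$ and vanishes by \eqref{eq:J0}. Then the original field has $\hat x=0$ on $[s,s']$ and vanishes too.
\end{proof}

\subsection{Points in general position}

Let $X(\tau;z,\lambda)$ be the state of the extremal a time $\tau$ before it reaches $(z,\lambda)$. The extremal arcs ending at $z$ are parametrized by $(\lambda,\tau)$ in a connected open subset of $\R^n\times(0,\infty)$. Call an arc \emph{degenerate} if
\[
\Delta:=\det\frac{\partial\big(X(\tau;z,\lambda),\HH(z,\lambda)\big)}{\partial(\lambda,\tau)}=0 .
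\]

\begin{lemma}
\label{lem:Delta}
For every $z$, the function $\Delta$ is not identically zero in $(\lambda,\tau)$.
\end{lemma}

\begin{proof}
We use the classical argument for the isolation of focal points. Choose $\lambda$ with $\HH_\lambda(z,\lambda)\ne0$. If there were none, then $B(z)=0$ and $a(z)=0$, and the constant trajectory at $z$ would violate B2.

Let $\ell$ be spanned by the Hamiltonian vector field at $(z,\lambda)$ and the vectors $(0,\hat\lambda)$ with $\HH_\lambda^T\hat\lambda=0$. The symplectic form $[\cdot,\cdot]$ vanishes on $\ell$. Let $\Psi(\tau)$ be the linearized backward flow, and call a vector vertical if its $x$ component is zero. If $\Delta(\lambda,\tau)=0$, then
\[
K(\tau)=\{k\in\ell:\Psi(\tau)k\text{ is vertical}\}\ne\{0\}.
\]
Suppose this holds for all $\tau$, and pass to an interval on which $\dim K(\tau)$ is constant. For a smooth section $k(\tau)$ of $K$, write $\Psi k=(0,\mu)$. Its derivative $\Psi'k+\Psi k'$ is also vertical, so
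\[
0=[\Psi k,\Psi'k]+[k,k']=\pm\,\mu^T\HH_{\lambda\lambda}\mu .
\]
Since $\HH_{\lambda\lambda}$ is semidefinite, $\HH_{\lambda\lambda}\mu=0$. Thus $\Psi'k$ is vertical, and hence $k'\in K$. It follows that $K(\tau)$ is constant, which contradicts \eqref{eq:J0}.
\end{proof}

Fix finitely many \emph{start labels} $\mu$ and \emph{end labels} $\nu$. Each start label has a location, and a variable point $y_\mu$ in its state space. Each end label has an event $\sigma$, and a variable point $z_\nu\in M_\nu:=M_\sigma$. A \emph{configuration} $\omega=(Y,Z,T)$ consists of all these points and a horizon.

A \emph{link} is an extremal arc from some $y_\mu$ to some $z_\nu$ of the same location. A \emph{chain} over $\omega$ is an $(L+1)$-tuple of links with a common energy and total duration $T$. A link ending at $(z_\nu,\lambda)$ is \emph{special} in each of the following cases.
\begin{itemize}
\item[(S1)] It is degenerate.
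\item[(S2)] Its location is not scalar, and it contains $z_{\nu'}$ for a label $\nu'\ne\nu$ whose event is controlled.
\item[(S3)] Its location is not scalar, and it passes through $z_\nu$ a time $\theta>0$ before its end, with $\partial_\lambda X(\theta;z_\nu,\lambda)$ invertible.
\end{itemize}

\begin{lemma}
\label{lem:typical}
Almost every configuration is \emph{typical}, in the following sense: there are at most countably many chains over it, no chain contains a special link, and $y_\mu\ne z_\nu$ for all labels of a common location.
\end{lemma}

\begin{proof}
By Sard's theorem, a smooth map from a manifold of dimension at most $d$ to one of dimension $d$ has a countable fibre over almost every point. Fix $\mu,\nu$ in a location of dimension $n$, and put $d=\dim M_\nu$.

By analyticity and Lemma~\ref{lem:Delta}, at each zero of $\Delta$ some partial derivative of $\Delta$ in $(\lambda,\tau)$, possibly of order zero, vanishes and has nonzero gradient. So the triples $(z_\nu,\lambda,\tau)$ of type (S1) lie in countably many manifolds of dimension $d+n$. Map them to $(z_\nu,y_\mu)$, which has dimension $d+n$.

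For (S2), let $\theta$ be the time from $z_{\nu'}$ to the end. Map $(z_\nu,\lambda,\tau,\theta)$ to $(z_\nu,y_\mu,z_{\nu'})$. The dimensions are $d+n+2\le d+2n$.

For (S3), the equation $X(\theta;z_\nu,\lambda)=z_\nu$ determines $\lambda$ locally. The quadruples $(z_\nu,\lambda,\tau,\theta)$ thus form a manifold of dimension $d+2\le d+n$. Map it to $(z_\nu,y_\mu)$.

Hence almost every $(Y,Z)$ has only countably many special links. Nondegenerate links with given ends and energy are isolated, so for such $(Y,Z)$ each energy has only countably many links. Only countably many $T$ therefore admit a chain with a special link. The configurations admitting such a chain form a $\sigma$-compact set, being a continuous image of finitely many locally closed sets. By Fubini's theorem this set is null.

Finally, the chains of nondegenerate links form a manifold with local coordinates $(Y,Z,E)$. Sard's theorem for its map to $(Y,Z,T)$ gives the countability of chains. The condition $y_\mu\ne z_\nu$ removes a null set.
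\end{proof}

\subsection{Continuation of optimal pairs}

Let $\mathcal E$ be the set of $(L+1)$-tuples of admissible extremal arcs, with coordinates $(y_j,\lambda_j^+,\tau_j)_j$. It does not depend on $P$. It is locally compact, being relatively open in the set defined by the conditions $z_j\in M_{\sigma_j}$. By Lemma~\ref{lem:HMP}, $O(P)\subset\mathcal E$.

Deformation of arcs shows that $v$ is upper semicontinuous. If $P_k\to P$ and $\gamma_k\in O(P_k)$ converges to $\gamma\in\mathcal E$, then $\gamma$ is admissible for $P$ and has cost $\lim v(P_k)\le v(P)$. Thus
\begin{equation}
\label{eq:closed}
\{(P,\gamma):\gamma\in O(P)\}\ \text{ is closed in }\PP^r\times\mathcal E .
\end{equation}

A \emph{coincidence} in a pair $(\gamma,\gamma')$ is an equality between two switching states with the same event, or between the initial adjoints of two arcs in the same location. The two sides may belong to the same trajectory or to different ones.

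\begin{lemma}
\label{lem:Fort}
There is a residual set $\mathcal G\subset\PP^r$ with the following property. If $P\in\mathcal G$, $\gamma,\gamma'\in O(P)$, and $\mathcal K$ is a neighbourhood of $(\gamma,\gamma')$, then all data near $P$ have a pair of optimal trajectories in $\mathcal K$ that retains every coincidence of $(\gamma,\gamma')$.
\end{lemma}

\begin{proof}
This is Fort's argument \cite{Fort}. Take a countable family of compact subsets of $\mathcal E^2$ that contains a neighbourhood base at each point. For a member $\mathcal K$ and a list of coincidences, the set of data having an optimal pair in $\mathcal K$ with those coincidences is closed by \eqref{eq:closed}. Its boundary is nowhere dense. Let $\mathcal G$ be the complement of these countably many boundaries.
\end{proof}

We call such a pair a \emph{continuation} of $(\gamma,\gamma')$. The \emph{nodes} of a trajectory are the pairs $(\sigma_j,z_j)$, $1\le j\le L+1$. In the remaining lemmas, $r\ge2$, $P\in\mathcal G$, and $\gamma,\gamma'\in O(P)$ are arbitrary and possibly equal.

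\begin{lemma}
\label{lem:nodes}
The trajectories $\gamma$ and $\gamma'$ have the same nodes with the same multiplicities. They also have the same adjoint $\lambda_0^+$.
\end{lemma}

\begin{proof}
Suppose that they visit $(\sigma,z)$ respectively $k$ and $k'$ times. Add $\epsilon\beta$ to $c_\sigma$, where $\epsilon>0$ is small and the bump function $\beta\ge0$ is $1$ near $z$ and $0$ near their other nodes with event $\sigma$. The continuation of $\gamma$ is optimal and has perturbed cost at least $v(P)+\epsilon k$. The perturbed cost of $\gamma'$ is $v(P)+\epsilon k'$. So $k\le k'$, and equality follows by symmetry.

Suppose that the initial adjoints $\lambda,\lambda'$ differ. Put $\eta=\lambda-\lambda'$ and $\alpha=\eta^T(\lambda+\lambda')/2$, and let $\phi(s)$ be the optimal cost from $x_0+s\eta$. For each small $s$, a continuation has initial adjoints with $\eta^T\tilde\lambda'<\alpha<\eta^T\tilde\lambda$. By \eqref{eq:dS},
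\[
\phi(s+h)\le\phi(s)+\min\{h\,\eta^T\tilde\lambda,\ h\,\eta^T\tilde\lambda'\}+o(h).
\]
Thus every small $s$ is a strict local maximum of $\phi(s)-\alpha s$. This is impossible, since a real function has at most countably many strict local maxima.
\end{proof}

\subsection{Moving the nodes}

Use the nodes of $\gamma$ as end labels. As start labels use the nonterminal nodes, which stand for the states just after the jumps, and a label $0$ for the initial state. A continuation close to $(\gamma,\gamma')$ then determines a configuration, and both of its members are chains over it.

Let $\nu=(\sigma,z)$ be a node of multiplicity $k_\nu$. Choose smooth compactly supported functions $\beta_\nu$ and $s_\nu=(s_\nu^1,\dots,s_\nu^{\dim M_\sigma})$ such that, near $z$, $\beta_\nu=1$ and $s_\nu$ restricts to a chart of $M_\sigma$. Both are to vanish near the other nodes with event $\sigma$. By B1 the coordinate $s_\nu^1$ exists. Given vectors $\eta_\nu$ in the target spaces of the jumps, consider the boundary data
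\begin{equation}
\label{eq:family}
\begin{gathered}
x_0+b_0,\qquad T,\qquad c_\sigma+\sum_\nu k_\nu^{-1}\zeta_\nu^Ts_\nu,\\
\xi_\sigma+\sum_\nu\big(\beta_\nu b_\nu+\kappa\,s_\nu^1\,\eta_\nu\big).
\end{gathered}
\end{equation}
The sums run over the nodes with event $\sigma$. The parameters $(\zeta,b,T,\kappa)$ range over a small compact box centred at the values that give $P$.

\begin{lemma}
\label{lem:move}
Arbitrarily near $(\gamma,\gamma')$ there is a pair that has a typical configuration and is a continuation for two members of \eqref{eq:family} with different values of $\kappa$.
\end{lemma}

\begin{proof}
Consider the continuations in a small compact neighbourhood $\mathcal K$. Fix $(b,T,\kappa)$ and identify $Z$ with its coordinates in the charts. Let $\Phi(Z)$ be the infimum of the cost for $\zeta=0$ over admissible trajectories that visit the points $z_\nu$ in the order in which $\gamma$ visits its nodes. The parameter $\zeta$ adds $\zeta^TZ$ to the cost of each of these trajectories. If $Z$ comes from a continuation for $\zeta$, then
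\begin{equation}
\label{eq:contact}
0\le\Phi(Z+h)-\Phi(Z)+\zeta^Th\le C|h|^2,\qquad |h|\le h_0 .
\end{equation}
The first inequality is optimality. For the second, deform the arcs so that the nodes move to $Z+h$. The resulting cost is $C^2$ in $h$ and is minimal at $h=0$.

The constants $C$ and $h_0$ are uniform for small $\mathcal K$ and small boxes. Shrink $\mathcal K$ so that any two such $Z$ are within $h_0/2$ of each other. Then shrink the box so that each of its points has a continuation in $\mathcal K$.

Let $Z,Z'$ come from $\zeta,\zeta'$, put $e=Z'-Z$, and let $|h|\le h_0/2$. By \eqref{eq:contact},
\begin{align*}
\Phi(Z'+h)&\ge\Phi(Z)-\zeta^Te-\zeta'^Th,\\
\Phi(Z'+h)&\le\Phi(Z)-\zeta^T(e+h)+C|e+h|^2 .
\end{align*}
Hence $(\zeta-\zeta')^Th\le C|e+h|^2$. Take $h$ in the direction of $\zeta-\zeta'$, with $|h|=|e|$, or with $|h|\to0$ if $e=0$. This gives
\[
|\zeta-\zeta'|\le4C|Z-Z'| .
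\]
The set of $Z$ that occur thus has a Lipschitz map onto a box of the same dimension, and so it has positive measure.

The set of all $(Z,b,T,\kappa)$ that occur is compact by \eqref{eq:closed}, and has positive measure by Fubini's theorem. For fixed $Z$ and $\kappa$, the passage from $b$ to $Y$ is a translation. So the pairs $(\omega,\kappa)$ that occur also form a set of positive measure. By Lemma~\ref{lem:typical}, some typical $\omega$ occurs with uncountably many $\kappa$. There are only countably many pairs of chains over $\omega$, so one pair occurs with two values of $\kappa$.
\end{proof}

\begin{lemma}
\label{lem:rigid}
Consider two arcs, each belonging to $\gamma$ or $\gamma'$, with the same start label.

(a) They have the same initial adjoint.

(b) If their location is not scalar, they have the same end label.

(c) If they have the same end label, they are identical.
\end{lemma}

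\begin{proof}
(a) For the label $0$ this is Lemma~\ref{lem:nodes}. For a node $\nu$, let $\eta_\nu$ be the difference of the two adjoints, and take the pair given by Lemma~\ref{lem:move}. At each visit to $\nu$ it satisfies \eqref{eq:jump} for two parameter values. Subtract the two relations and evaluate on the tangent vector $\partial/\partial s_\nu^1$. This yields
\[
(\kappa-\kappa')\,\eta_\nu^T\tilde\lambda^++k_\nu^{-1}(\zeta_\nu-\zeta_\nu')^1=0,\qquad\kappa\ne\kappa'.
\]
So $\eta_\nu^T\tilde\lambda^+$ is the same at all visits. Letting the pair tend to $(\gamma,\gamma')$ gives $|\eta_\nu|^2=0$.

For (b) and (c), pass to a nearby continuation with a typical configuration. The equalities in (a) are coincidences and are retained. Thus one of the two continued arcs is an initial part of the other. Distinct nodes and distinct durations remain distinct.

(b) Suppose that the end labels differ. If the durations differ, the shorter arc ends at an interior point of the longer one. That point is not in $G_q$, so the event ending the shorter arc is controlled. If the durations agree, two different events occur at one point. Neither is autonomous, because the switching manifolds are disjoint and controlled events occur outside $G_q$. In both cases one of the arcs is special of type (S2), a contradiction.

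(c) Suppose that the durations are $\tau<\tau'$. The longer arc passes through its end point at the time $\tau>0$. By Lemma~\ref{lem:HMP}, $\partial_\lambda X$ is invertible at $\theta=\tau'-\tau$. In a nonscalar location this arc is special of type (S3), a contradiction.

In a scalar location the event at the end is controlled. By (a), applied at the end node if it is nonterminal, and by \eqref{eq:jump}, the two arcs have the same final adjoint. The extremal therefore has period $\theta$. Its state is not constant, since $y_\mu\ne z_\nu$. Then $(\dot x,\dot\lambda)$ is a nonzero Jacobi field, and $\dot x$ vanishes where $x$ attains its maximum and its minimum on $[\tau,\tau']$. This contradicts Lemma~\ref{lem:HMP}.
\end{proof}

\subsection{The count}

Let $r\ge2$ and $P\in\mathcal G$. By Lemma~\ref{lem:rigid}(c), an optimal trajectory is determined by its sequence of nodes. By Lemma~\ref{lem:rigid}(b), a start label in a nonscalar location determines the next node, and does so in the same way for all optimal trajectories.

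Consequently the nodes before the first scalar arc are common to all optimal trajectories. If there is no scalar arc, this proves uniqueness. Otherwise, a node that leaves a scalar location determines the whole string of nodes up to the next scalar location or the end of the horizon. By Lemma~\ref{lem:nodes}, all optimal trajectories use the same strings with the same multiplicities. Only the final string contains $*$. Every other string must occupy an excursion with its own word. There are at most $\prod_wk_w!=N$ ways to arrange them.

It remains to treat $r=1$. Write $\mathcal E$ as an increasing union of compact sets $\mathcal E_k$. By \eqref{eq:closed}, the data having $N+1$ optimal trajectories in $\mathcal E_k$, at mutual distances at least $1/k$, form a closed subset of $\PP^1$. The inclusion of $\PP^2$ in $\PP^1$ is continuous with dense image, so by the case $r=2$ this set has no interior. The complement of the union of these sets is residual. Theorem~\ref{thm:main} is proved.\hfill$\square$

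\begin{corollary}
For a pattern satisfying B1, the following are equivalent: every system satisfying B2 has at most one optimal trajectory for residual boundary data; no two excursions have the same word. In particular this holds if at most two of the arcs are scalar, whatever dimension changes take place.
\end{corollary}

\section{Analytic Example with an Increase of Dimension}
\label{sec:example}

\subsection{Problem Statement}

There are two locations, with no continuous input and no running cost:
\[
\mathsf a:\ \dot x=1\ \text{ on }\R,\qquad \mathsf b:\ \dot x=(1,0)\ \text{ on }\R^2 .
\]
The event from $\mathsf a$ to $\mathsf b$ is autonomous, with switching manifold $\{0\}$, jump $x\mapsto(x,0)$ and cost zero. The return event is controlled, with jump $x\mapsto-1$ and cost
\[
c(x)=1+W(x_1)+\chi(x_1)\sin x_2 .
\]
The sequence is $\mathsf a,\mathsf b,\dots,\mathsf a,\mathsf b$ with $m$ returns, so that $L=2m+1$. The terminal cost is $g(x)=W(x_1)$.

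Here $R>2$ is a constant, and $W\ge0$ is a smooth function that vanishes exactly at $R$ and $R+1$. It satisfies $W'=-2$ on $(-\infty,0]$, $W'\ge-1$ on $[1,\infty)$, and $W'=1$ on $[R+2,\infty)$. The function $\chi:\R\to[0,1]$ is smooth and compactly supported. It equals $0$ on $(-\infty,R+\frac13]$ and $1$ on $[R+\frac23,R+2]$.

This problem has the regularity and transversality required in \cite{PC}. It does not satisfy B1 or B2. A \emph{$\delta$-perturbation} moves the switching point by at most $\delta$, and changes the vector fields, the jump maps and all costs by at most $\delta$ in the uniform $C^1$ norm. Let $V_j(t,x)$ be the infimum of the remaining cost from the state $x$ at time $t$ on arc $j$. A time $t$ is a \emph{corner time} of a trajectory if $V_j(t,\cdot)$ is not differentiable at its current state.

\begin{theorem}
\label{thm:corner}
For every $\epsilon>0$ there are $R$, $\delta>0$ and $m_0$ with the following property. Take any $\delta$-perturbation, any $m\ge m_0$, any $x_0\in[-2,-1]$, and any horizon with $|T/m-R-\frac32|\le\delta$. Then there are at least $2^{(1-\epsilon)m}$ optimal trajectories. For every one of them the corner times fill a set of measure at least $(\frac12-\epsilon)T$, and for some of them a set of measure at least $(1-\epsilon)T$.
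\end{theorem}

\subsection{The Optimal Trajectories}

\noindent\emph{Proof.}
Fix $R$ with $(R-\frac14)/(R+\frac32)>1-\epsilon$, and fix $W$ and $\chi$. Constants below depend only on these choices, and $o(\cdot)$ refers to $\delta\to0$ and $m\to\infty$.

Every stay in $\mathsf b$ begins at the same point, so it follows a single orbit $x^*(s)=(s,0)+O(\delta(1+s))$. Consider a cycle from one entry into $\mathsf b$ to the next, with a stay of length $s$. Let $D(s)$ be its duration and $\phi(s)$ its cost. Let $\psi(s)$ be the cost of a final stay of length $s$. Uniformly in $s\ge0$,
\begin{equation}
\label{eq:est}
\begin{gathered}
D=s+1+O(\delta),\qquad D'=1+O(\delta),\\
\phi'=W'+O(\delta),\qquad\psi'=W'+O(\delta).
\end{gathered}
\end{equation}
For large $s$ we have used $W'=1$ and $\chi=0$. Consequently $\phi-1$ and $\psi$ both equal $W+O(\delta(1+s))$. If $t_1\le3$ is the time of the first switching, the problem is to minimize
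\begin{equation}
\label{eq:red}
\begin{gathered}
\sum_{i=1}^m\phi(s_i)+\psi(s_{m+1})\\
\text{subject to}\quad\sum_{i=1}^mD(s_i)+s_{m+1}=T-t_1,\quad s_i>0 .
\end{gathered}
\end{equation}

If $s_i=0$ is allowed, a minimizer exists by compactness. The constraint forces some $s_j\ge1$. If another $s_i$ were zero, moving time from stay $j$ to stay $i$ would change the cost at a rate at most $-2+1+O(\delta)<0$. So \eqref{eq:red} has minimizers.

For comparison, take $s_1,\dots,s_m\in\{R,R+1\}$, with the number of each chosen so that $s_{m+1}\in[1,3]$. This shows that every minimizer satisfies
\[
\sum_{i=1}^{m+1}W(s_i)\le C(1+\delta m).
\]
For every $\eta>0$ there is $C_\eta$ such that the distance from $s\ge0$ to $\{R,R+1\}$ is at most $\eta+C_\eta W(s)$. Hence the sum of these distances over the $s_i$ is $o(m)$.

Call a stay \emph{short} if $|s_i-R|\le\frac14$, and \emph{long} if $|s_i-R-1|\le\frac14$. All but $o(m)$ stays are of these two kinds. The constraint gives $\sum_is_i=(R+\frac12+o(1))m$, so each kind occurs $(\frac12+o(1))m$ times. Let $k$ be the smaller of the two counts among $s_1,\dots,s_m$. Every permutation of these $m$ numbers is again optimal. There are thus at least $\binom{2k}{k}\ge2^{(1-\epsilon)m}$ optimal trajectories.

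\subsection{The Value Function}

Suppose that $s_i,\dots,s_m$ include both a short and a long stay. Let $t$ be a time at which the $i$th stay has lasted $s$, where $0<s<\min\{s_i,R-\frac14\}$. By permuting $s_i,\dots,s_m$ we can make the $i$th stay either short or long. This changes neither the total cost nor the trajectory up to time $t$.

For each of these two choices, start at time $t$ from a state $x$ near $x^*(s)$. Keep the remaining lengths of the stays, except that the last stay absorbs the change in total time. The cost is a $C^1$ function of $x$. It is at least $V_{2i-1}(t,x)$, with equality at $x^*(s)$.

Up to the next switching, the derivative of the flow is $I+O(\delta)$, and the derivative of the return jump is $O(\delta)$. Later complete cycles do not depend on $x$, and $\psi'$ is bounded by \eqref{eq:est}. If $\hat s$ is the chosen length of the $i$th stay, the derivative of this cost with respect to $x_2$ is therefore
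\[
\chi\big(x_1^*(\hat s)\big)\cos x_2^*(\hat s)+O(\delta).
\]
This is $O(\delta)$ for the short choice and $1+O(\delta)$ for the long one. Two functions with different gradients touch $V_{2i-1}(t,\cdot)$ from above at $x^*(s)$, so $t$ is a corner time.

For any optimal trajectory the hypothesis on $s_i,\dots,s_m$ holds for all $i\le k$. The corner times then have measure at least $(\frac12+o(1))m(R-\frac14)$. If $s_{m-1}$ is short and $s_m$ is long, the hypothesis holds for all $i<m$, and the measure is at least $(1+o(1))m(R-\frac14)$. The choice of $R$ gives both assertions.\hfill$\square$

\smallskip
The increase of dimension is what defeats the classical argument. Let $F(x)$ and $C(x)$ be the state and the accumulated cost at time $t$ when the optimal inputs are applied from an initial state $x$ near $x_0$. Then
\[
V_j(t,F(x))\ge V_0(0,x)-C(x),
\]
with equality at $x_0$. If $V_0(0,\cdot)$ is differentiable at $x_0$ and $F$ is a submersion, this supports $V_j(t,\cdot)$ from below by a differentiable function, which excludes two different upper gradients. In a classical problem $F$ is a local diffeomorphism. Here it maps a line into a plane.

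The relation between the adjoint and the gradient in \cite{PCDP} is derived under additional assumptions, and Theorem~\ref{thm:corner} does not conflict with its validity at almost every point $(t,x)$. The theorem shows that under the hypotheses of \cite{PC} alone the relation cannot be asserted at almost every time along optimal trajectories, even for generic data and initial states.

\end{document}
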